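\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\wh}{\widehat}
\newcommand{\pf}{\noindent{\it Proof.}\ }
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}{\large\bf
Semiparametric Estimation of a Treatment Effect without a Propensity Score Model: Minimax Rates and the Limits of Double Robustness}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Robinson's estimator of a treatment effect is built from the regressions $E[Y|X]$ and $E[D|X]$, and its bias contains the squared error of the second. For a binary treatment this term is known to be unavoidable if the error variance is unrestricted. We show that it is avoidable if the error variance is constant and the treatment variance changes with the covariates. For arbitrary fitted regressions with errors $\delta_m$ and $\delta_\pi$, the minimax rate is then $n^{-1/2}+\delta_\pi\delta_m+\delta_\pi\min(\delta_\pi,n^{-1/4})$. A single-index model for $E[Y|X]$ alone gives root-$n$ estimation of every fixed effect, with no model for the propensity score. If the treatment is recorded for $n$ of $N$ subjects, the $p$ covariates have a known distribution and the nuisance functions have $s$ derivatives, the minimax rate is $n^{-1/2}+(nN)^{-2s/(4s+p)}$. Subjects with no treatment record can therefore restore root-$n$ estimation at any smoothness, whereas under heteroscedastic errors they do not change the rate. Finally, although either regression suffices by itself, no estimator is uniformly consistent when it is unknown which one is correct, even for a known error distribution.
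\end{abstract}

\noindent{\bf Keywords}: Double robustness, Minimax rate, Partially linear model, Propensity score, Single-index model, Two-phase study

\noindent{\bf 2000 MR Subject Classification} 62G05, 62G20, 62C20

\section{Introduction}
An observational study of a treatment $D$ and an outcome $Y$ must adjust for the covariates $X$ that influence both. In the partially linear model the usual adjustment is that of Robinson (1988), who regressed $Y-E[Y|X]$ on $D-E[D|X]$. It underlies the propensity score residual estimator of Lee (2018) and the partialling-out form of double machine learning (Chernozhukov et al., 2018).

Yu, Zhou and Cai (2022) fitted both regressions by single-index sieves with unbounded links, in a model with constant error variance. Their motivation was that an analyst must get the outcome model or the treatment model right, and they asked how the two should be combined to reduce the bias from misspecification. Their outcome model, however, describes the \emph{marginal} regression $E[Y|X]$. Classical double robustness concerns $E[Y|D,X]$ (Robins, Mark and Newey, 1992). This leaves two basic questions. Can a correct model for $E[Y|X]$ take the place of a propensity score model? If it can, does one estimator work whenever either model is correct?

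Existing theory suggests that the first answer is no. Let $\delta_m$ and $\delta_\pi$ be the errors of the fits to $E[Y|X]$ and $E[D|X]$. Robinson's estimator has error of order $n^{-1/2}+\delta_\pi\delta_m+\delta_\pi^2$. In the structure-agnostic framework of Balakrishnan, Kennedy and Wasserman (2023), Jin, Mackey and Syrgkanis (2025, Theorem 3.1) proved that this is the minimax rate for a binary treatment. Kennedy et al.\ (2024, Remark 1) found the analogous obstruction for smooth conditional effects. These lower bounds do not require the error variance to be constant. Faster rates are available if the \emph{treatment} noise is non-Gaussian and independent of $X$ (Mackey, Syrgkanis and Zadik, 2018; Jin et al., 2025), which for a binary treatment forces a constant propensity score. The refinements of Gu et al.\ (2026), Gu (2026) and Hu and Simchi-Levi (2026) separate approximation error from stochastic error, a different issue from the one studied here.

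In this article we answer both questions under constant error variance. The first answer is yes, and we find the exact rate for arbitrary fits and for single-index models. We also find how the gain disappears as heteroscedasticity increases. The second answer is no: each regression alone gives root-$n$ estimation, but no estimator is uniformly consistent over the union of the two models.

The first answer matters most when the exposure is expensive to measure, because $E[Y|X]$ can be learned from subjects whose treatment was never recorded. Efficient estimation with missing exposures was studied by Kennedy (2020) under rate conditions on the nuisance fits. With complete records, root-$n$ estimation requires $p/4$ derivatives in dimension $p$ (Robins et al., 2008, 2009). We prove that if $n$ of $N$ records contain the treatment, the exact threshold becomes
\[
s\ \ge\ \frac p4\cdot\frac{\log n}{\log N}
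\]
under constant error variance, and remains $p/4$ without it.

The estimator adapts two old ideas. An inaccurate propensity score acts as measurement error in Robinson's regressor, which suggests the reverse regression of Frisch (1934). The unknown error variance is then removed by comparing groups with different treatment variances, as in identification through heteroscedasticity (Rigobon, 2003; Lewbel, 2012). The contributions here are the resulting minimax rates, their lower bounds and the impossibility theorem.

Section 2 describes the model and the procedure, and Section 3 states the results. Section 4 gives an exact numerical example and Section 5 concludes. All proofs are in the Appendix.

\section{Semiparametric regression and inference procedures}
\subsection{Semiparametric regression model}
Let $D\in\{0,1\}$, $X\in\mathbb R^p$ and
\begin{equation}\label{model}
Y=\alpha D+r(X)+\epsilon,\qquad E[\epsilon|D,X]=0 .
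\end{equation}
From $N$ independent copies of $(Y,D,X)$ we observe $(Y_i,X_i)$ for all $i\le N$, and $D_i$ only for $i\le n$. Here $2\le n\le N$, and $N=n$ is the usual complete sample. Write
\[
m(x)=E[Y|X=x],\qquad \pi(x)=E[D|X=x],\qquad \psi=\pi(1-\pi),
\]
and $R=Y-m(X)=\alpha\{D-\pi(X)\}+\epsilon$. Let $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(P_X)$, where $P_X$ is the law of $X$.

With fixed fits $\wh m$ and $\wh\pi$, Robinson's estimator converges to
\begin{equation}\label{bias}
\alpha+\frac{\langle m-\wh m,\pi-\wh\pi\rangle-\alpha\|\pi-\wh\pi\|_2^2}{E\psi(X)+\|\pi-\wh\pi\|_2^2}.
\end{equation}
It is thus biased towards zero even if $\wh m=m$.

Fix a known function $h:\mathbb R^p\to[0,1]$, such as the indicator of a subgroup in which treatment is rare. For $Z,Z'\in\{Y,D\}$ define
\[
V_{ZZ'}=\Cov\{h(X),\Cov(Z,Z'|X)\},\qquad \kappa=\Cov\{h(X),\psi(X)\}.
\]
Model (\ref{model}) implies
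\begin{equation}\label{rank}
V_{DD}=\kappa,\qquad V_{YD}=\alpha\kappa,\qquad V_{YY}=\alpha^2\kappa+\Cov\{h(X),\epsilon^2\}.
\end{equation}
Under constant error variance the last covariance vanishes, and the matrix $V$ has rank one. If $\alpha\kappa\neq0$, then $\alpha$ equals both the forward ratio $V_{YD}/V_{DD}$ and the reverse ratio $V_{YY}/V_{YD}$. The reverse ratio does not involve $V_{DD}$, which is the source of the squared term in (\ref{bias}).

\subsection{Inference procedures}
For $w=h$ and $w=1$ we estimate $U_{ZZ'}(w)=E[w(X)\Cov(Z,Z'|X)]$ and put
\[
\wh V_{ZZ'}=\wh U_{ZZ'}(h)-\bar h\,\wh U_{ZZ'}(1),\qquad \bar h=N^{-1}\sum_{i\le N}h(X_i).
\]
Let $\PP$ denote the average over all records on which the integrand is observed. Let $\PP'$ and $\PP''$ denote the same average restricted to odd and to even indices. We consider three settings, in which $M\ge10$ is a fixed constant. Each comes with error levels $e_1,e_2,e_3$ for $\wh V_{YY},\wh V_{YD},\wh V_{DD}$. The number $\tau$ measures heteroscedasticity and is defined in Condition C2 below.

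\medskip\noindent{\it Setting I: arbitrary fits.} We are given nonrandom functions $\wh m,\wh\pi$, for example fits from an independent sample, and numbers $\delta_m,\delta_\pi\in[0,1]$ such that $\|m-\wh m\|_2\le\delta_m$ and $\|\pi-\wh\pi\|_2\le\delta_\pi$. Take $\wh U_{ZZ'}(w)=\PP[w\widetilde Z\widetilde Z']$, with residuals $\widetilde Y=Y-\wh m(X)$ and $\widetilde D=D-\wh\pi(X)$, and
\[
e_1=N^{-1/2}+\delta_m^2+\tau,\qquad e_2=n^{-1/2}+\delta_m\delta_\pi,\qquad e_3=n^{-1/2}+\delta_\pi^2 .
\]

\noindent{\it Setting II: a single-index outcome model.} Let $N=n$, and let $\pi$ be arbitrary. Let $\Lambda\ge0$ be a known, locally bounded function with
\begin{equation}\label{tail}
\int_0^\infty\Lambda(t)\,P(\|X\|>t)^{1/4}\,dt\le M .
\end{equation}
We assume $m\in\mathcal G$, where $\mathcal G$ is the absolutely convex hull of the functions $g(x^T\theta)$ with $\|\theta\|=1$, $g$ absolutely continuous, $|g(0)|\le M$ and $|g'(t)|\le\Lambda(|t|)$. Links and covariates may be unbounded. For example, polynomial and exponential links with normal covariates are covered. For $Z\in\{Y,D\}$, let $\wh\gamma=(\wh\gamma_i)_{i\ \rm odd}$ minimize the strictly convex function
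\[
\Phi(\gamma)=\sup_{f\in\mathcal G}\big|\PP'[\gamma f(X)]-\PP''[wZf(X)]\big|+n^{-1/2}\PP'[\gamma^2].
\]
Take $\wh U_{YZ}(w)=\PP''[wYZ]-\PP'[\wh\gamma Y]$ and $\wh U_{DD}=0$, with
\[
e_1=n^{-1/2}+\tau,\qquad e_2=n^{-1/2},\qquad e_3=1 .
\]
These are minimax balancing weights (Hirshberg and Wager, 2021), calibrated on the other half of the sample as in Gu (2026). The index is never estimated.

\medskip\noindent{\it Setting III: smooth nuisance functions.} Here $P_X$ is a known law on $[0,1]^p$, and $r$ and $\pi$ have H\"older norm at most $M$ with exponent $s>0$. Put $n_Y=N$ and $n_D=n$. Consider the piecewise polynomials of degree $\lceil s\rceil-1$ on a regular grid of mesh $b\asymp(n_Zn_{Z'})^{-1/(4s+p)}$. Let $\varphi_1,\ldots,\varphi_J$ be an orthonormal basis for them in $L^2(w\,dP_X)$. Following Robins et al.\ (2008), take
\[
\wh U_{ZZ'}(w)=\PP[wZZ']-\sum_{j\le J}\PP'[wZ\varphi_j]\,\PP''[wZ'\varphi_j].
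\]
With $\nu=2s/(4s+p)$, the error levels are
\[
e_1=N^{-1/2}+N^{-2\nu}+\tau,\qquad e_2=n^{-1/2}+(nN)^{-\nu},\qquad e_3=n^{-1/2}+n^{-2\nu}.
\]

In every setting we retain the effects that are compatible with a rank-one matrix. Fix $\eta\in(0,1)$. With $\kappa_0$ from Condition C3 and $C_\eta$ from Lemma \ref{l:set}, let $\mathcal C$ be the set of $a\in[-1,1]$ for which some $k$ with $\kappa_0\le|k|\le1$ satisfies
\begin{equation}\label{set}
|\wh V_{YY}-a^2k|\le C_\eta e_1,\qquad |\wh V_{YD}-ak|\le C_\eta e_2,\qquad|\wh V_{DD}-k|\le C_\eta e_3 .
\end{equation}
The estimator is $\wh\alpha=(\min\mathcal C+\max\mathcal C)/2$, or zero if $\mathcal C$ is empty.

\section{Asymptotic properties}
We use the following conditions. The last one is needed only for lower bounds.
\begin{itemize}
\item[C1] Model (\ref{model}) holds with $|\alpha|\le1$ and $E[\epsilon^4|D,X]\le M$.
\item[C2] $|E[\epsilon^2|D,X]-\sigma^2|\le M\tau$ for an unknown constant $\sigma^2$ and a given $\tau\in[0,1]$.
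\item[C3] $|\kappa|\ge\kappa_0$ for a given constant $\kappa_0>0$.
\item[C4] $P_X$ has no atoms, and there is a function $\bar\pi$ with $0<\bar\pi<1$ such that $\bar\psi=\bar\pi(1-\bar\pi)$ satisfies $|\Cov\{h(X),\bar\psi(X)\}|\ge2\kappa_0$. In Setting I, $\bar\pi=\wh\pi$. In Setting III, $P_X$ is uniform and $\bar\pi\in C^\infty([0,1]^p)$ has H\"older norm at most $M/2$.
\end{itemize}

\begin{remark}
With $\tau=0$, Condition C2 is the constant variance assumption of Yu et al.\ (2022). With $\tau=1$ it follows from C1 and imposes nothing. Condition C3 asks that one known function be correlated with the treatment variance. It requires neither strict overlap nor any regularity of $\pi$. Condition C4 ensures that C3 holds with room to spare somewhere in the model.
\end{remark}

For a class $\mathcal P$ of laws, define the minimax risk
\[
\mathcal R(\mathcal P)=\inf\Big\{t:\ \text{some estimator $\widetilde\alpha$ has }\sup_{P\in\mathcal P}P(|\widetilde\alpha-\alpha|>t)\le\tfrac14\Big\}.
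\]
In statements about $\mathcal R$, the law $P_X$ is fixed and known. Constants $c,C$, and those implicit in $\asymp$, may depend on $M,\kappa_0,\eta$, in Settings II and III on $p$, and in Setting III on $s$ and $\bar\pi$. They never depend on $n,N,\delta_m,\delta_\pi,\tau$ or $\alpha$. We say that $\mathcal C$ \emph{has accuracy} $\varrho$ if, with probability at least $1-\eta$, it contains $\alpha$ and has diameter at most $C\varrho$. On that event $|\wh\alpha-\alpha|\le C\varrho$. We read $t/0$ as $\infty$.

\begin{theorem}\label{t:box}
Let $\mathcal P(\delta_m,\delta_\pi)$ be the class of laws satisfying C1--C3 in Setting I, and put
\[
\varrho(a)=n^{-1/2}+\delta_\pi\delta_m+\min\Big\{a\delta_\pi^2,\ \frac{N^{-1/2}+\tau}{a}\Big\}.
\]
\begin{itemize}
\item[(a)] Under every law in the class, $\mathcal C$ has accuracy $\varrho(|\alpha|)$.
\item[(b)] Under C4,
\[
\mathcal R\{\mathcal P(\delta_m,\delta_\pi)\}\asymp n^{-1/2}+\delta_\pi\delta_m+\delta_\pi\min\{\delta_\pi,\ N^{-1/4}+\tau^{1/2}\}.
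\]
If $N=n$, then for each $a\in[0,1/8]$ the subclass with $|\alpha-a|\le\varrho(a)$ has risk at least $c\varrho(a)$.
\item[(c)] Let $N=n$ and $\tau=0$, and fix a law with $\alpha\ne0$. If the fits satisfy $\delta_\pi\to0$ and $\delta_m(\delta_m+\delta_\pi)=o(n^{-1/2})$, then $\sqrt n(\wh V_{YY}/\wh V_{YD}-\alpha)$ converges to a centered normal law with variance
\[
(\alpha\kappa)^{-2}E\big[\{h(X)-Eh(X)\}^2(R\epsilon-\sigma^2)^2\big].
\]
\end{itemize}
\end{theorem}

\begin{remark}
For $\tau=1$, part (b) recovers the rate of Jin et al.\ (2025). For $\tau=0$, it shows that Robinson's estimator is not rate optimal once $\delta_\pi\gg\delta_m+N^{-1/4}$. The rate condition in (c) is the usual one for that estimator with the two regressions interchanged.
\end{remark}

\begin{theorem}\label{t:index}
Assume C1--C3 in Setting II. If $\tau=0$, then $\mathcal C$ has accuracy
\[
n^{-1/2}+\min\{|\alpha|,\ n^{-1/2}/|\alpha|\}.
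\]
Under C4 this is locally optimal in the sense of Theorem \ref{t:box}(b), and the minimax risk is of order $n^{-1/4}$. If instead $\tau=1$, the minimax risk under C4 is at least $c$ for all $n$.
\end{theorem}

Thus a single-index model for $E[Y|X]$ gives the rate $n^{-1/2}$ at every fixed effect, including zero. The slowest rate occurs at effects of size $n^{-1/4}$. The next theorem assumes only smoothness.

\begin{theorem}\label{t:smooth}
Let $\mathcal H_\tau$ be the class of laws satisfying C1--C3 in Setting III. Under C4, for all $s>0$ and $N\ge n$,
\[
\mathcal R(\mathcal H_0)\asymp n^{-1/2}+(nN)^{-2s/(4s+p)},\qquad
\mathcal R(\mathcal H_1)\asymp n^{-1/2}+n^{-4s/(4s+p)} .
\]
The set $\mathcal C$ has these accuracies for every known $P_X$, without C4.
\end{theorem}

\begin{remark}
Under constant error variance, uniform root-$n$ estimation is possible exactly when $N$ is at least of order $n^{p/(4s)}$. For example, with eight covariates and Lipschitz nuisance functions, a complete sample gives the rate $n^{-1/3}$. Adding $n^2$ subjects with no treatment record gives $n^{-1/2}$. Under heteroscedasticity the rate stays at $n^{-1/3}$, however many are added.
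\end{remark}

The set $\mathcal C$ uses knowledge of which regression is the accurate one. The last theorem shows that this knowledge is indispensable.

\begin{theorem}\label{t:dr}
Assume C4 in Setting I, and let $\tau=0$ and $0<\delta\le1$. Fix any distribution $F$ with mean zero and fourth moment at most $M$. Let $\mathcal A\subset\mathcal P(\delta,0)$ and $\mathcal B\subset\mathcal P(0,\delta)$ consist of the laws in which $2/3\le\alpha\le1$ and $\epsilon\sim F$ is independent of $(D,X)$. Then, for all $N\ge n$,
\[
\mathcal R(\mathcal A)\le Cn^{-1/2},\qquad \mathcal R(\mathcal B)\le Cn^{-1/2},\qquad \mathcal R(\mathcal A\cup\mathcal B)\ge\delta^2/8 .
\]
If $\wh\pi$ is bounded away from zero and one, the risk over $\mathcal P(\delta,0)\cup\mathcal P(0,\delta)$ is at least $c\delta^2$ even among laws whose propensity scores are uniformly bounded away from zero and one.
\end{theorem}

\begin{remark}
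In $\mathcal A$ the propensity score is known exactly, and in $\mathcal B$ the marginal outcome regression is known exactly. Since $\wh\pi$ and $\wh m$ may be single-index functions, no estimator is doubly robust for the two models of Yu et al.\ (2022), uniformly over the misspecified function. The order $\delta^2$ equals that of the bias in (\ref{bias}). The union of the two confidence sets remains valid, so one can still report two intervals of length $O(n^{-1/2})$, one of which contains $\alpha$ with probability at least $1-\eta$.
\end{remark}

\section{An illustrative example}
Let $h$ indicate one of two strata, in which $\wh\pi$ equals $1/2$ and $1/10$. Let $\wh m=0$ and $\epsilon\sim N(0,1)$. Consider two populations, in which $S$ and $S'$ are unknown functions of $X$ with the stated distributions within each stratum.

\medskip\noindent{\it Population I:} $\alpha=1$, $m=0$ and $\pi=S/3$, where $S\sim\mathrm{Bin}(3,\wh\pi)$.

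\noindent{\it Population II:} $\alpha=2/3$, $\pi=\wh\pi$ and $m=(2\wh\pi-S')/3$, where $S'\sim\mathrm{Bin}(2,\wh\pi)$.

\medskip\noindent
Direct calculation gives, in both populations,
\[
E[\widetilde D^2|h]=\bar\psi,\qquad E[\widetilde Y\widetilde D|h]=\tfrac23\bar\psi,\qquad E[\widetilde Y^2|h]=1+\tfrac23\bar\psi .
\]
Robinson's estimator converges to $2/3$, which is correct when the propensity score is correct. The reverse ratio converges to $1$, which is correct when the outcome regression is correct. The proof of Theorem \ref{t:dr} shows that the whole distribution of $(Y,D,h)$ is the same in the two populations. If $S$ and $S'$ vary rapidly enough with $X$, the remaining covariate information does not separate them either.

\section{Concluding remarks}
Under constant error variance and a varying treatment variance, the marginal outcome regression can replace the propensity score. This gives faster minimax rates than those of the heteroscedastic model, and it makes records without a treatment useful for removing confounding bias. It does not give double robustness, because the forward and reverse ratios can disagree in a way that the data cannot resolve.

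The results concern a constant treatment effect. The constants in (\ref{set}) are conservative, and the weights of Setting II are not claimed to be computable efficiently for large $p$. Theorem \ref{t:smooth} takes the covariate law as known. The exact rate for an unknown, rough covariate density, and the extension to heterogeneous effects, remain open here.

\appendix
\section{Appendix: Proofs}
\subsection{Upper bounds}
Condition C1 gives $E[R^4|X]\le C$, which is used throughout.

\begin{lemma}\label{l:mom}
Under C1 and C2, in each of the three settings,
\[
E|\wh V_{YY}-\alpha^2\kappa|\le C_0e_1,\qquad E|\wh V_{YD}-\alpha\kappa|\le C_0e_2,\qquad E|\wh V_{DD}-\kappa|\le C_0e_3
\]
for a constant $C_0$.
\end{lemma}

\pf We have $V_{ZZ'}=U_{ZZ'}(h)-Eh(X)\,U_{ZZ'}(1)$, with $|U_{ZZ'}(1)|\le C$. Also $E|\bar h-Eh(X)|\le N^{-1/2}$ and $|\Cov\{h(X),\epsilon^2\}|\le M\tau$. By (\ref{rank}), it suffices to bound $E|\wh U_{ZZ'}(w)-U_{ZZ'}(w)|$ for $0\le w\le1$.

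{\it Setting I.} Put $\Delta_m=m-\wh m$, $\Delta_\pi=\pi-\wh\pi$ and $\xi=D-\pi(X)$. Then
\[
\widetilde Y\widetilde D=R\xi+R\Delta_\pi+\xi\Delta_m+\Delta_m\Delta_\pi .
\]
After multiplication by $w$, the first three terms have bounded variances and means $U_{YD}(w),0,0$. The last has expected absolute value at most $\delta_m\delta_\pi$. This gives the bound $Ce_2$. The expansions of $\widetilde Y^2$ and $\widetilde D^2$ are handled identically, and the former is averaged over $N$ records.

{\it Setting II.} The bound for $\wh V_{DD}=0$ is trivial. Each link satisfies
\begin{equation}\label{layer}
g(x^T\theta)=g(0)+\int_0^\infty\{g'(t)1(x^T\theta>t)-g'(-t)1(-x^T\theta>t)\}\,dt .
\end{equation}
By (\ref{tail}) and Minkowski's inequality, $Em(X)^4\le C$, and hence $EY^4\le C$.

Let $W$ be $wZ$ or $wE[Z|X]$, so that $EW^4\le C$. For fixed $t\ge0$, the functions $W1(X^T\theta>t)$ form a VC-subgraph class with index bounded in terms of $p$ and with envelope $|W|1(\|X\|>t)$. For such a class, the expected supremum of the centered average of $n$ observations is at most $Cn^{-1/2}$ times the $L^2$ norm of the envelope (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). That norm is at most $CP(\|X\|>t)^{1/4}$. Integrating in (\ref{layer}) and using (\ref{tail}) gives
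\[
E\sup_{f\in\mathcal G}\big|\PP'[Wf]-E[Wf]\big|\le Cn^{-1/2},
\]
and the same holds for $\PP''$. Passing to the absolutely convex hull does not change the supremum.

Comparison with the weights $\gamma_i=w(X_i)E[Z|X_i]$ now shows that $E\Phi(\wh\gamma)\le Cn^{-1/2}$. Write
\[
\wh U_{YZ}-U_{YZ}=\{\PP''[wRZ]-U_{YZ}\}+\{\PP''[wZm]-\PP'[\wh\gamma m]\}-\PP'[\wh\gamma R].
\]
The first term is a centered average with variance at most $C/n$. The second is bounded in absolute value by $\Phi(\wh\gamma)$. Given all covariates and the even records, $\wh\gamma$ is fixed, so the third has mean zero and standard deviation at most
\[
Cn^{-1/2}(\PP'[\wh\gamma^2])^{1/2}\le C\{n^{-1/2}+\Phi(\wh\gamma)\}.
\]
This proves the claim.

{\it Setting III.} Let $f=E[Z|X]$ and $f'=E[Z'|X]$. Both have H\"older norm at most $2M$, since $m=r+\alpha\pi$. Let $\Pi$ be the projection on the basis in $L^2(w\,dP_X)$. The bias is $E[w(f-\Pi f)(f'-\Pi f')]$, whose absolute value is at most $Cb^{2s}$ by Taylor approximation on each cell.

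The vectors $(\PP'[wZ\varphi_j])_j$ and $(\PP''[wZ'\varphi_j])_j$ are independent. Their means $\mu,\mu'$ have bounded norm, by Bessel's inequality. Their covariance matrices satisfy $\Sigma\preceq(C/n_Z)I$ and $\Sigma'\preceq(C/n_{Z'})I$, because $E[Z^2|X]\le C$, $E[Z'^2|X]\le C$ and $w^2\le w$. Their inner product therefore has variance
\[
\mu^T\Sigma'\mu+\mu'^T\Sigma\mu'+\mathrm{tr}(\Sigma\Sigma')\le C\Big(\frac1{n_Z}+\frac1{n_{Z'}}+\frac{b^{-p}}{n_Zn_{Z'}}\Big).
\]
The variance of $\PP[wZZ']$ is at most $C/\min(n_Z,n_{Z'})$. The choice of $b$ completes the proof. \eop

\begin{lemma}\label{l:set}
Under C1--C3, with $C_\eta=3C_0/\eta$, the set $\mathcal C$ has accuracy
\[
e_2+\min\{|\alpha|e_3,\ e_1/|\alpha|\}.
\]
\end{lemma}

\pf By Lemma \ref{l:mom} and Markov's inequality, $(\alpha,\kappa)$ satisfies (\ref{set}) with probability at least $1-\eta$. On this event, let $(a,k)$ be any other admissible solution. The differences
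\[
d_1=a^2k-\alpha^2\kappa,\qquad d_2=ak-\alpha\kappa,\qquad d_3=k-\kappa
\]
satisfy $|d_j|\le2C_\eta e_j$, and
\[
k(a-\alpha)=d_2-\alpha d_3,\qquad \alpha\kappa(a-\alpha)=d_1-ad_2 .
\]
The first identity gives $|a-\alpha|\le C(e_2+|\alpha|e_3)$. Next, $\kappa_0|a|\le|\alpha|+2C_\eta e_2$. If $|\alpha|\le e_2$, this gives $|a-\alpha|\le Ce_2$. Otherwise $|a|\le C|\alpha|$, and the second identity gives $|a-\alpha|\le C(e_2+e_1/|\alpha|)$. \eop

\noindent{\it Upper bounds in Theorems \ref{t:box}--\ref{t:smooth}.} Apply Lemma \ref{l:set}. In Setting I, the inequality $\min(|\alpha|\delta_\pi^2,\delta_m^2/|\alpha|)\le\delta_\pi\delta_m$ gives part (a). Maximizing over $|\alpha|\le1$ gives the upper bound in (b). Setting II is immediate. In Setting III the accuracy is at most $e_2+\min\{e_3,(e_1e_3)^{1/2}\}$. The bound $e_2+e_3$ settles the cases $\tau=1$ and $s\ge p/4$. If $\tau=0$ and $s<p/4$, then $(e_1e_3)^{1/2}\le2(nN)^{-\nu}$. \eop

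\noindent{\it Proof of Theorem \ref{t:box}(c).} Since $\PP[h-\bar h]=0$,
\[
\wh V_{YY}-\alpha\wh V_{YD}=\PP\big[(h-\bar h)\{(R+\Delta_m)(\epsilon+\Delta_m-\alpha\Delta_\pi)-\sigma^2\}\big].
\]
The terms linear in $\Delta_m,\Delta_\pi$ are centered given the covariates and are $O_p\{n^{-1/2}(\delta_m+\delta_\pi)\}$. The quadratic term is $O_p\{\delta_m(\delta_m+\delta_\pi)\}$. Since $E[R\epsilon|X]=\sigma^2$, the display equals $\PP[(h-Eh)(R\epsilon-\sigma^2)]+o_p(n^{-1/2})$. Finally, $\wh V_{YD}\to_p\alpha\kappa$ by Lemma \ref{l:mom}. \eop

\subsection{Tools for the lower bounds}
We compare mixtures, as in Robins et al.\ (2009) and Balakrishnan et al.\ (2023). Suppose two priors on $\mathcal P$ have effects $\alpha_0$ and $\alpha_1$, and their mixture laws for the data are at total variation distance below $1/2$. Then
\begin{equation}\label{lecam}
\mathcal R(\mathcal P)\ge|\alpha_1-\alpha_0|/2 .
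\end{equation}
Indeed, a smaller risk would give two disjoint events, each with probability at least $3/4$ under one of the mixtures. We write $H$ for Hellinger distance. It bounds total variation, and $H^2$ is subadditive over products.

For $|\mu|\le1/2$ and $1\le\sigma^2\le5/4$, let $\mathcal T(\mu,\sigma^2)$ be the law on $\{-2,0,2\}$ with mean $\mu$ and variance $\sigma^2$. It gives probability $(\sigma^2+\mu^2\pm2\mu)/8$ to $\pm2$. All three probabilities are at least $1/32$, and the centered fourth moment is below $10$. Consequently,
\begin{equation}\label{hell}
H^2\{\mathcal T(\mu,\sigma^2),\mathcal T(\mu',\sigma'^2)\}\le C\{(\mu-\mu')^2+(\sigma^2-\sigma'^2)^2\}.
\end{equation}
Any law on these three points, and in particular a mixture, is determined by its first two moments.

\begin{lemma}\label{l:hide}
Let $P_X$ have no atoms, and let $Q(\cdot|x,t)$, $t\in[0,1]$, be conditional laws for $(Y,D)$. Divide $\mathbb R^p$ into $L$ cells of mass $1/L$. Draw independent uniform variables $W_1,\ldots,W_L$, and use $Q(\cdot|x,W_l)$ for $x$ in cell $l$. The mixture law of the data is within $N^2/L$ in total variation of the law generated by the averaged kernel $\int_0^1Q(\cdot|x,t)\,dt$.
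\end{lemma}

\pf The two laws agree conditionally on the covariates, unless two covariates lie in the same cell. That event has probability at most $N^2/L$. \eop

We call a variable generated from $(x,W_l)$ \emph{hidden}. Since $L$ may be arbitrarily large, it suffices to compare averaged kernels.

\begin{lemma}\label{l:two}
Let $0<q<1$ and $0<\rho\le1/4$. Let $\Delta$ have mean zero and take as values the two roots of
\[
t^2-(1-2q)\rho t-\rho q(1-q)=0 .
\]
Then $|\Delta|\le\sqrt\rho$, and both $(q+\Delta)/q^2$ and $(1-q-\Delta)/(1-q)^2$ are at least $1-\rho$. If $P(D=1|\Delta)=q+\Delta$, then $P(D=1)=q$ and
\[
E[\Delta|D]=\rho(D-q),\qquad \Var(\Delta|D)=\rho(1-\rho)q(1-q).
\]
\end{lemma}

\pf The quadratic is negative at zero, and equals $q^2(1-\rho)$ at $-q$ and $(1-q)^2(1-\rho)$ at $1-q$. So its roots have opposite signs and lie in $(-q,1-q)$. The last two values are the products of the two values of $q+\Delta$ and of $1-q-\Delta$, which gives the lower bounds. The roots have absolute value at most $\rho+\sqrt\rho/2\le\sqrt\rho$.

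The equation gives $E\Delta^2=\rho q(1-q)$. The law of $\Delta$ given $D$ has density $1+\Delta(D-q)/\{q(1-q)\}$ with respect to its marginal law, so $E[\Delta|D]=\rho(D-q)$. The equation also gives
\[
E[\Delta^2|D]=(1-2q)\rho^2(D-q)+\rho q(1-q).
\]
Subtract $\rho^2(D-q)^2$ and use $(D-q)^2=(1-2q)(D-q)+q(1-q)$. \eop

\subsection{Lower bounds in Theorems \ref{t:box} and \ref{t:index}}
Let $\Delta$ be hidden, with the law in Lemma \ref{l:two} for $q=\wh\pi(x)$. Define the prior $\Pi(\alpha,\lambda,\rho)$ by
\[
\pi=\wh\pi+\Delta,\qquad m=\wh m+\lambda\Delta,\qquad Y-\wh m\,|\,D,X\sim\mathcal T\{\alpha(D-\pi)+\lambda\Delta,\ 1\}.
\]
Suppose that
\begin{equation}\label{member}
|\alpha|\le\tfrac14,\qquad \sqrt\rho\le\min(\delta_\pi,\kappa_0,\tfrac12),\qquad|\lambda|\sqrt\rho\le\min(\delta_m,\tfrac14).
\end{equation}
Then every draw lies in $\mathcal P(\delta_m,\delta_\pi)$ and has constant error variance. Condition C3 holds because $|\psi-\bar\psi|\le|\Delta|\le\kappa_0$.

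By Lemma \ref{l:two}, under the averaged kernel $D$ is Bernoulli$(\wh\pi)$ and
\begin{equation}\label{avg}
Y-\wh m\,|\,D,X\sim\mathcal T\{\beta(D-\wh\pi),\ 1+v\bar\psi\},
\end{equation}
where $\beta=\alpha+(\lambda-\alpha)\rho$ and $v=(\lambda-\alpha)^2\rho(1-\rho)$. Conversely, for given $\beta$ and $v>0$, every $\lambda\ne\beta$ produces the same kernel if we take
\begin{equation}\label{curve}
\alpha=\beta-\frac v{\lambda-\beta},\qquad\rho=\frac v{(\lambda-\beta)^2+v}.
\end{equation}
Fix $a\in[0,1/8]$ and a sufficiently small constant $c_1$. We treat the three terms of $\varrho(a)$ separately. Condition (\ref{member}) holds each time the prior $\Pi$ is used.

\medskip\noindent{\it Step 1: the term $n^{-1/2}$.} Use $\pi=\wh\pi$ and $Y-\wh m\,|\,D,X\sim\mathcal T\{\alpha(D-\wh\pi),1\}$. If $N=n$, compare $\alpha=a$ with $\alpha=a+c_1n^{-1/2}$. For general $N$, compare $\alpha=\pm c_1n^{-1/2}$, which give the same law for $(Y,X)$. In both cases (\ref{hell}) shows that the squared Hellinger distance between the laws of the data is at most $Cc_1^2$.

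\medskip\noindent{\it Step 2: the term $\delta_\pi\delta_m$.} We may assume it is positive. Put $\omega=\delta_m/\delta_\pi$.

If $\omega\ge a$, use (\ref{curve}) with $\beta=a$, $v=c_1\delta_m^2$ and $\lambda=a\pm\omega$. Then $\rho\le c_1\delta_\pi^2$ and $|\lambda|\sqrt\rho\le2\sqrt{c_1}\,\delta_m$. The two effects are $a\mp c_1\delta_\pi\delta_m$.

If $\omega<a$, take first $\Pi(a,0,\rho_1)$ with $\rho_1=c_1\delta_\pi^2$. It has $\beta=a(1-\rho_1)$ and $v=a\beta\rho_1$. For the second prior, use (\ref{curve}) with these $\beta,v$ and $\lambda=-\omega$. Then $\rho\le v/(\beta^2+v)=\rho_1$ and $|\lambda|\sqrt\rho\le\sqrt{c_1}\,\delta_m$. Its effect satisfies
\[
a-\alpha=\frac{a\rho_1\omega}{\beta+\omega}\in\big[\tfrac12c_1\delta_\pi\delta_m,\ 2c_1\delta_\pi\delta_m\big].
\]
In both cases the two averaged kernels coincide.

\medskip\noindent{\it Step 3: the minimum.} We may assume $a\delta_\pi>0$. Put $T=N^{-1/2}+\tau$ and $\rho=c_1\min(\delta_\pi^2,T/a^2)$. The prior $\Pi(a,0,\rho)$ has $\beta=a(1-\rho)$ and $v\le c_1T$. Compare it with the single law that has $\pi=\wh\pi$ and
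\[
Y-\wh m\,|\,D,X\sim\mathcal T\{\beta(D-\wh\pi),\ 1+\min(v,\tau)\bar\psi\}.
\]
This law belongs to the class and has effect $\beta$. Its conditional variance differs from that in (\ref{avg}) by at most $c_1N^{-1/2}$. By (\ref{hell}), the squared Hellinger distance between the two $N$-fold products is at most $Cc_1^2$, even if every treatment is revealed. The effects differ by $a\rho=c_1\min(a\delta_\pi^2,T/a)$.

\medskip
When $N=n$, all effects used lie within $\varrho(a)$ of $a$. Lemma \ref{l:hide} and (\ref{lecam}) therefore give the local bound. For the global bound with any $N$, use Steps 1 and 2, and Step 3 with $a=\frac18\min(1,\sqrt T/\delta_\pi)$. This proves Theorem \ref{t:box}(b).

The lower bounds in Theorem \ref{t:index} are the case $\wh m=0\in\mathcal G$, $\wh\pi=\bar\pi$, $\delta_m=0$ and $\delta_\pi=1$. \eop

\subsection{Lower bounds in Theorem \ref{t:smooth}}
Step 1, with $\wh m=0$ and $\wh\pi=\bar\pi$, gives the term $n^{-1/2}$. For the other terms we need smooth perturbations whose moments do not depend on $x$.

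Choose $\phi\in C^\infty(\mathbb R^p)$, supported in $[-1,1]^p$, with $\sum_{j\in\mathbb Z^p}\phi(x-j)^2=1$. Let the $\chi_j$ be independent, taking the values $0,\sqrt3,-\sqrt3$ with probabilities $2/3,1/6,1/6$. For $0<b\le1$ put
\[
\zeta_b(x)=\sum_{j\in\mathbb Z^p}\chi_j\,\phi(x/b-j).
\]
The third and fourth cumulants of $\chi_j$ vanish. Hence, at every $x$, the first four moments of $\zeta_b(x)$ are $0,1,0,3$. The field is uniformly bounded, and both $\zeta_b$ and $\zeta_b^2$ have H\"older norm at most $Cb^{-s}$. Its restrictions to sets more than $2b$ apart in the supremum norm are independent.

The next lemma decomposes the sample into clusters. A related argument was used for variance estimation by Shen et al.\ (2020).

\begin{lemma}\label{l:cluster}
Let the covariates be uniform, and let $0<u\le1$. Under hypothesis $j\in\{0,1\}$, suppose the records are independent given $\zeta_b$ and the covariates. Suppose record $i$ has mass function $q_{ji}(\cdot|X_i,\zeta_b(X_i))$ on a common set of at most six points, with all masses bounded below by a positive constant. Assume that
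\begin{itemize}
\item[(i)] $q_{ji}(o|x,z)=q_i(o|x)+uz\,l_{ji}(o|x)+O(u^2)$ uniformly, with $q_i$ and $l_{ji}$ uniformly bounded;
\item[(ii)] $Eq_{0i}(\cdot|x,\zeta_b(x))=Eq_{1i}(\cdot|x,\zeta_b(x))$ for all $x$ and $i$;
\item[(iii)] $q_{0i}=q_{1i}$ for $i>n$.
\end{itemize}
If $Nb^p$ is below a sufficiently small constant, the two mixture laws of the data satisfy $H^2\le CnNb^pu^4$.
\end{lemma}

\pf Join two records if their covariates are within $2b$ in the supremum norm. Given the covariates, both mixtures factorize over the connected components. The factors agree on singletons by (ii), and on components with no index $i\le n$ by (iii).

On any other component, of size $k$, multiply the expansions in (i) and average over the field. The term of order $u$ vanishes, so the two mass functions differ by at most $C^ku^2$. They have at most $6^k$ values, each at least $c^k$. Their squared Hellinger distance is therefore at most $C^ku^4$, with a new constant $C$.

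There are $k^{k-2}$ trees on $k$ labelled vertices, and each is present with probability at most $(4b)^{p(k-1)}$. The expected number of such components is thus at most
\[
n\,\frac{N^{k-1}}{(k-1)!}\,k^{k-2}(4b)^{p(k-1)}\le n\,e^k\{N(4b)^p\}^{k-1}.
\]
Multiply by $C^ku^4$ and sum the geometric series over $k\ge2$. \eop

\noindent{\it Constant error variance.} We may assume $N^{4s}\le n^p$, since otherwise $n^{-1/2}$ is the larger term. For a small constant $c_2$, put
\[
b=c_2(nN)^{-1/(4s+p)},\qquad u=c_2b^s .
\]
Then $Nb^p\le c_2^p$ and $nNb^pu^4\le c_2^4$. Let $\zeta=\zeta_b$, and let $\zeta'$ be an independent copy of the finer field $\zeta_{b^2}$. The two priors are
\begin{align*}
\text{H}_0:&\quad\alpha=0,\qquad m=u\zeta+u^2\bar\psi^{1/2}\zeta',\\
&\quad\pi=\bar\pi+u\bar\psi\zeta+\tfrac12u^2\bar\psi(1-2\bar\pi)(\zeta^2-1);\\
\text{H}_1:&\quad\alpha=u^2,\qquad m=u\zeta,\qquad\pi=\bar\pi .
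\end{align*}
In both, $Y\,|\,D,X\sim\mathcal T\{m+\alpha(D-\pi),1\}$. The perturbations of $\pi$ and the function $r=m-\alpha\pi$ have H\"older norm $O(c_2)$, so all draws belong to $\mathcal H_0$.

Two covariates lie within $2b^2$ of each other with probability at most $N^2(4b^2)^p\le4^pc_2^{2p}$. Outside this event the values $\zeta'(X_i)$ are independent. At this cost in total variation, we may replace the outcome law in H$_0$ by
\[
Y\,|\,D,X,\zeta\sim\mathcal T(u\zeta,\ 1+u^4\bar\psi).
\]
Under H$_1$, the outcome given $(X,\zeta)$ has this same law. This verifies (iii) in Lemma \ref{l:cluster}. Condition (i) is immediate, with $q_i$ the mass function at $u=0$.

For (ii), the law of $(Y,D)$ given $X$ is determined by the means of $D,Y,Y^2,YD$ and $Y^2D$. After averaging over $\zeta$, the first four are
\[
\bar\pi,\qquad 0,\qquad 1+u^2+u^4\bar\psi,\qquad u^2\bar\psi
\]
under both hypotheses. Using $E\zeta^3=0$ and $E\zeta^4=3$, the fifth under H$_0$ is
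\[
\bar\pi(1+u^2+u^4\bar\psi)+u^4\bar\psi(1-2\bar\pi)=\bar\pi\{1+u^2+u^4(1-\bar\pi)^2\},
\]
which is its value under H$_1$. For small $c_2$, Lemma \ref{l:cluster} and (\ref{lecam}) now give
\[
\mathcal R(\mathcal H_0)\ge u^2/2\ge c(nN)^{-2s/(4s+p)} .
\]

\noindent{\it Unrestricted error variance.} We may assume $s\le p/4$. Put $b=c_2n^{-2/(4s+p)}$ and $u=c_2b^s$. Let $Y\in\{-1,1\}$ have $E[Y|D,X]=\alpha(D-\pi)$, and compare
\[
\text{H}_0:\ \alpha=\tfrac12,\quad\pi=\bar\pi+u\bar\psi^{1/2}\zeta_b;\qquad\qquad
\text{H}_1:\ \alpha=\tfrac12(1-u^2),\quad\pi=\bar\pi .
\]
All draws belong to $\mathcal H_1$. Under every draw, $Y$ given $X$ is a fair sign, so the records with $i>n$ carry no information. Under both priors the averaged conditional means of $D,Y,YD$ are $\bar\pi$, $0$ and $(1-u^2)\bar\psi/2$, and these determine the law. Lemma \ref{l:cluster} applies with $N=n$. By (\ref{lecam}),
\[
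\mathcal R(\mathcal H_1)\ge u^2/4\ge cn^{-4s/(4s+p)}.
\]
\eop

\subsection{Proof of Theorem \ref{t:dr}}
The two upper bounds follow from Theorem \ref{t:box}(a). For the lower bound put $K=\lceil3\delta^{-2}\rceil$, so that $3\le K\le4\delta^{-2}$. Both priors have independent errors with law $F$.

For the first prior, let $S\sim\mathrm{Bin}(K,\wh\pi(x))$ be hidden, and set
\[
\alpha=1,\qquad m=\wh m,\qquad\pi=S/K .
\]
For the second, let $S'\sim\mathrm{Bin}(K-1,\wh\pi(x))$ be hidden, and set
\[
\alpha=1-1/K,\qquad\pi=\wh\pi,\qquad m=\wh m-\{S'-(K-1)\wh\pi\}/K .
\]
Under the first averaged kernel, $(D,S)$ has the law of the first of $K$ independent Bernoulli$(\wh\pi)$ variables together with their sum. We may therefore write $S=D+S'$, with $S'$ independent of $D$ given $X$. Then
\[
Y=\wh m+D-\frac SK+\epsilon=\wh m+\Big(1-\frac1K\Big)(D-\wh\pi)-\frac{S'-(K-1)\wh\pi}K+\epsilon .
\]
This is exactly the second averaged kernel.

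It remains to check that the priors are supported on the stated classes. The prior mean of $\|\pi-\wh\pi\|_2^2$ in the first case, and of $\|m-\wh m\|_2^2$ in the second, is at most $1/(4K)<\delta^2$. In the second case C3 holds by C4. In the first, the prior mean of $\kappa$ is $(1-1/K)\Cov\{h(X),\bar\psi(X)\}$, whose absolute value is at least $4\kappa_0/3$. Each of these random quantities is a sum of $L$ independent terms of size $O(1/L)$. Hence the priors give mass $1-o(1)$ to $\mathcal B$ and $\mathcal A$, respectively, as $L\to\infty$. Condition them on these classes. Lemma \ref{l:hide} and (\ref{lecam}) give
\[
\mathcal R(\mathcal A\cup\mathcal B)\ge1/(2K)\ge\delta^2/8 .
\]

For the statement with strict overlap, use $\Pi(1/8,0,\rho)$ with $\rho=c_1\delta^2$. It is supported on $\mathcal P(0,\delta)$, and by Lemma \ref{l:two} its propensity scores are uniformly bounded away from zero and one. Let $\beta,v$ be its parameters in (\ref{avg}). Compare it with the prior that has $\alpha=\beta$, $\pi=\wh\pi$ and $m=\wh m\pm(v\bar\psi)^{1/2}$ with a hidden fair sign, where
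\[
Y-\wh m\,|\,D,X\sim\mathcal T\{m-\wh m+\beta(D-\wh\pi),\ 1\}.
\]
This prior is supported on $\mathcal P(\delta,0)$ and has the same averaged kernel (\ref{avg}). The effects differ by $\rho/8$, and (\ref{lecam}) completes the proof. \eop

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
\item Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. {\it Econometrics Journal}, 21, C1--C68.
\item Frisch, R. (1934). {\it Statistical Confluence Analysis by Means of Complete Regression Systems}. University Institute of Economics, Oslo.
\item Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.
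\item Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
\item Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. {\it Annals of Statistics}, 49, 3206--3227.
\item Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.
\item Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: The impact of noise on structure-agnostic estimation. arXiv:2507.02275.
\item Kennedy, E. H. (2020). Efficient nonparametric causal inference with missing exposure information. {\it International Journal of Biostatistics}, 16(1).
\item Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. {\it Annals of Statistics}, 52, 793--816. arXiv:2203.00837.
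\item Lee, M.-J. (2018). Simple least squares estimator for treatment effects using propensity score residuals. {\it Biometrika}, 105, 149--164.
\item Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. {\it Journal of Business and Economic Statistics}, 30, 67--80.
\item Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: Power and limitations. {\it Proceedings of the 35th International Conference on Machine Learning}.
\item Rigobon, R. (2003). Identification through heteroskedasticity. {\it Review of Economics and Statistics}, 85, 777--792.
\item Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In {\it Probability and Statistics: Essays in Honor of David A. Freedman}, 335--421. Institute of Mathematical Statistics.
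\item Robins, J. M., Mark, S. D. and Newey, W. K. (1992). Estimating exposure effects by modelling the expectation of exposure conditional on confounders. {\it Biometrics}, 48, 479--495.
\item Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. {\it Electronic Journal of Statistics}, 3, 1305--1321.
\item Robinson, P. M. (1988). Root-$N$-consistent semiparametric regression. {\it Econometrica}, 56, 931--954.
\item Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. {\it Annals of Statistics}, 48, 3589--3618.
\item van der Vaart, A. W. and Wellner, J. A. (1996). {\it Weak Convergence and Empirical Processes}. Springer, New York.
\item Yu, J., Zhou, H. and Cai, J. (2022). Semiparametric estimation of average treatment effect with sieve method. arXiv preprint, July 2022.
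\end{list}

\end{document}
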